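# A short convergence proof for normalized Lagrangian cuts in multistage stochastic mixed-integer programming with binary states

Claude

*Autonomous unpublished manuscript*

**Abstract**

Füllner, Sun and Rebennack showed that, for binary state variables, nested Benders decomposition converges finitely with deep Lagrangian cuts or with facet-defining linearly normalized ones. We give a short, self-contained proof. The setting is a bounded multistage stochastic mixed-integer linear program on a finite scenario tree, with relatively complete recourse, copy variables in the unit cube and exactly solved subproblems. One perturbation of the dual multipliers shows that a deep cut either is tight at the trial state or raises the approximation there by a fixed amount. Convergence then follows by counting. For deep cuts in any fixed norm, this also gives an explicit iteration bound and needs neither rational cut coefficients nor a deterministic dual solver.

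## 1 Introduction

This paper concerns the finite convergence of nested Benders decomposition (NBD) and stochastic dual dynamic integer programming (SDDiP) for multistage stochastic mixed-integer linear programs (MS-MILPs) with binary states. We give an elementary proof of the convergence theorem of Füllner, Sun and Rebennack [7] for cuts obtained from normalized Lagrangian duals.

### 1.1 Motivation and Prior Work

The convergence analysis of SDDiP by Zou, Ahmed and Sun [15] relies on *tight* cuts, which agree with the current subproblem value at the trial state. Normalized dual problems select cuts by other criteria. For Benders decomposition, this approach was proposed by Fischetti et al. [6]. Brandenberg and Stursberg [4] used it to obtain facet-defining cuts, and Hosseini and Turner [10] to obtain cuts of maximal depth. Chen and Luedtke [5] applied it to two-stage Lagrangian cuts. The multistage framework is due to [7], and Bansal and Küçükyavuz [1] extend it to ReLU duals. The journal version of [7] is [9]; our comparisons and result numbers refer to the preprint [7].

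Normalized cuts need not be tight, so their convergence requires its own argument. Facet-defining cuts can be counted. Deep cuts are harder, because a general norm can select infinitely many different cuts for one polyhedron. Boyd [2, 3] studied such cuts and their convergence in integer programming. For Benders decomposition, [10, Theorem 3] gives finite convergence when the normalization is convex and piecewise linear.

The result closest to ours is the one we reprove [7, Theorems 4.2 and 4.8, Corollary 4.9]. It allows arbitrary norms. Its proof for deep cuts has four steps:

- Deep cuts are related to projections onto the epigraph of a convex envelope (Lemma 3.17 and Corollary 3.18).
- The projections are shown to converge when the trial state is fixed (Lemma 4.3).
- An analysis of the faces containing them shows that the cuts eventually become tight (Lemmas 4.4–4.7).
- An induction over the tree shows that only finitely many cuts occur. It assumes that the dual solver returns the same cut on the same input (Assumption 4).

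For termination, the proof then refers to [15].

### 1.2 Contribution

Our results hold under Assumption 1 below, which asks for bounded feasible sets, relatively complete recourse, binary states and copy variables in the unit cube.

(1) We prove that a deep cut is tight or gains at least a constant $\varepsilon_n>0$ at the trial state (Lemma 3.2). The proof compares the optimal multiplier with one perturbed multiplier. It replaces the projections, the limit argument and the analysis of faces.

(2) The constant does not depend on the approximations at later stages. We can therefore count iterations without waiting for those approximations to stabilize. For deep cuts with a fixed norm at each node, this yields an explicit bound.

(3) We obtain finite convergence of NBD, and almost sure finite convergence of SDDiP under independent sampling, for these deep cuts and for facet-defining linearly normalized cuts (Theorem 4.4 and Corollary 4.5). Assumption 2 (rational cuts) and Assumption 4 of [7] are not needed, and no result of [7] or [15] is used.

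The insight that deep cuts eventually become tight belongs to [7], as does the facet count for linear normalizations, which was already short. Passing to the latest stage with an inexact approximation is a form of the usual backward induction [14, 15]. Leclère [13, Theorem 3.5(c)] uses the sum of the approximation errors over a finite state set to bound iterations, for cuts that are tight up to a prescribed error. Our new ingredient is Lemma 3.2.

### 1.3 Structure

Sect. 2 states the problem. Sect. 3 describes the cuts and the progress made by a single cut. Sect. 4 proves convergence, and Sect. 5 concludes. Appendix A treats two variants of the hypotheses and is not needed for the main proof.

## 2 Problem Formulation

We largely keep the notation of [7]. Let $\mathcal N$ be a finite scenario tree with root $r$, and put $\overline{\mathcal N}:=\mathcal N\setminus\{r\}$. Node $n$ has parent $a(n)$, children $\mathcal C(n)$ and probability $p_n>0$, with $p_r=1$ and $p_{nm}:=p_m/p_n$.

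At node $n$ we choose a state $x\in X_n$ and a local decision $y\in Y_n$ at linear cost $f_n(x,y)$. A variable $z\in Z_{a(n)}$ copies the incoming state, where $X_{a(r)}=Z_{a(r)}=\{0\}$. With

$$\mathcal F_n:=\{(z,x,y)\in Z_{a(n)}\times X_n\times Y_n : A_nz+B_nx+C_ny\ge b_n\},$$

the value functions are

$$Q_n(z):=\min_{x,y}\Big\{f_n(x,y)+\sum_{m\in\mathcal C(n)}p_{nm}Q_m(x) : (z,x,y)\in\mathcal F_n\Big\}.\tag{1}$$

The optimal value of the MS-MILP is $v^*:=Q_r(0)$.

**Assumption 1.** *For every node $n$:*

*(A1) The sets $Y_n$ and $Z_{a(n)}$ are finite unions of polytopes.*

*(A2) For every $z\in X_{a(n)}$ there is some $(x,y)$ with $(z,x,y)\in\mathcal F_n$.*

*(A3) $X_n=\{0,1\}^{d_n}$ with $d_n\ge1$, and $X_{a(n)}\subseteq Z_{a(n)}$.*

*(A4) If $n\ne r$, then $Z_{a(n)}\subseteq[0,1]^{d_{a(n)}}$.*

Conditions (A1)–(A3) follow from the hypotheses in [7]. There, $Y_n$ is a compact mixed-integer polyhedral set, and $Z_{a(n)}$ is compact and rational MILP-representable. A rational MILP-representable set is the sum of a finite union of polytopes and a finitely generated monoid [11], and the monoid is $\{0\}$ if the set is nonempty and bounded.

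**Remark 2.1.** Condition (A4) covers both choices named in [7], namely $Z_{a(n)}=X_{a(n)}$ and $Z_{a(n)}=\operatorname{conv}(X_{a(n)})$. It is not listed as a hypothesis there. However, the proofs in [7] use its consequence that the approximate value functions agree with their closed convex envelopes at binary states; see also [8] on the role of the copy set. Appendix A.1 shows that convergence can fail without such a condition, and that our proof still works if (A4) is replaced by exactly this envelope property.

## 3 Cut Generation

### 3.1 Normalized Lagrangian Cuts

NBD maintains a polyhedral outer approximation $\Psi_n^i$ of $\operatorname{epi}(Q_n)$ for each $n\in\overline{\mathcal N}$. The subproblems evaluate it only at binary states, so we represent it by its lower boundary $\psi_n^i:X_{a(n)}\to\mathbb R$. Initially, $\psi_n^1\le Q_n$. Define

$$c_n^i(x,y):=f_n(x,y)+\sum_{m\in\mathcal C(n)}p_{nm}\psi_m^i(x),\qquad \underline Q_n^i(z):=\min_{x,y}\{c_n^i(x,y):(z,x,y)\in\mathcal F_n\}.\tag{2}$$

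Iteration $i$ consists of two passes, in which all optimization problems are solved exactly.

**Forward pass.** Starting from $x^i_{a(r)}=0$, let $(x_n^i,y_n^i)$ solve (2) at $z=x^i_{a(n)}$. For $n\ne r$, set $\theta_n^i:=\psi_n^i(x^i_{a(n)})$. The pass gives the bounds

$$\underline v^i:=\underline Q_r^i(0),\qquad \overline v^i:=\sum_{n\in\mathcal N}p_nf_n(x_n^i,y_n^i),$$

and NBD stops if they are equal.

**Backward pass.** Visit the nodes $n\in\overline{\mathcal N}$, children before parents. With

$$\mathscr L_n^{i+1}(\pi,\pi_0):=\min\{\pi^\top z+\pi_0c_n^{i+1}(x,y):(z,x,y)\in\mathcal F_n\},\tag{3}$$

compute an optimal solution of the *normalized Lagrangian dual*

$$\max_{\pi,\pi_0}\big\{\mathscr L_n^{i+1}(\pi,\pi_0)-\pi^\top x^i_{a(n)}-\pi_0\theta_n^i : g_n(\pi,\pi_0)\le1,\ \pi_0\ge0\big\},\tag{4}$$

and add the cut $\pi^\top z+\pi_0\theta\ge\mathscr L_n^{i+1}(\pi,\pi_0)$. If $\pi_0>0$, this means

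$$\psi_n^{i+1}:=\max\{\psi_n^i,h\},\qquad h(z):=\frac{\mathscr L_n^{i+1}(\pi,\pi_0)-\pi^\top z}{\pi_0}.\tag{5}$$

If $\pi_0=0$, the cut holds at all binary states by (A2), and $\psi_n^{i+1}:=\psi_n^i$.

We consider the two rules of [7]. Here $\overline{\operatorname{co}}$ denotes the closed convex envelope.

- **(LN)** *Facet-defining linear normalization cuts.* Each $g_n$ is linear and may change between iterations. Problem (4) has an optimal solution, and the chosen one defines a facet of $\operatorname{epi}(\overline{\operatorname{co}}(\underline Q_n^{i+1}))$.
- **(D)** *Deep cuts.* Each $g_n$ is a fixed norm, and any optimal solution of (4) may be chosen.

Definition (3) gives

$$\mathscr L_n^{i+1}(\pi,\pi_0)\le\pi^\top z+\pi_0\underline Q_n^{i+1}(z)\qquad\text{for all } z\in X_{a(n)},\tag{6}$$

so $h\le\underline Q_n^{i+1}$ on $X_{a(n)}$. By induction over the cuts in the order of their generation,

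$$\psi_n^i\le\psi_n^{i+1}\le Q_n\quad\text{and}\quad\underline Q_n^i\le\underline Q_n^{i+1}\le Q_n\qquad\text{on }X_{a(n)}.\tag{7}$$

In particular, $\underline v^i\le v^*\le\overline v^i$, so the policy is optimal when NBD stops.

### 3.2 A Finite Form of the Dual

Fix $n\in\overline{\mathcal N}$ and $i$. Write $(\bar x,\bar\theta):=(x^i_{a(n)},\theta_n^i)$ and $\underline Q:=\underline Q_n^{i+1}$.

By (A1) and (A3), $\mathcal F_n$ is a finite union of polytopes on each of which $x$ is constant. Let $E_n$ be the set of their vertices $e=(z_e,x_e,y_e)$. This finite set does not depend on $i$. Put $c_e:=c_n^{i+1}(x_e,y_e)$. Since $c_n^{i+1}$ is affine on each of the polytopes, the objective of (4) is

$$\varphi(\pi,\pi_0)=\min_{e\in E_n}\big\{\pi^\top(z_e-\bar x)+\pi_0(c_e-\bar\theta)\big\}.\tag{8}$$

Let $\delta_n$ be the smallest nonzero value of $\|z_e-x\|_1$ over $e\in E_n$ and $x\in X_{a(n)}$, and set $s(x):=(\mathbf 1-2x)/\delta_n$. Up to scaling, this is the coefficient vector of the integer optimality cut of Laporte and Louveaux [12]. For $z$ in the unit cube, $(\mathbf 1-2\bar x)^\top(z-\bar x)=\|z-\bar x\|_1$. Hence $s:=s(\bar x)$ satisfies

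$$s^\top(z_e-\bar x)\ge1\qquad\text{whenever }z_e\ne\bar x.\tag{9}$$

We first record that the cut separates the trial point. This is known; compare [7, Lemma 3.14] and [1, Proposition 2].

**Lemma 3.1.** *Let Assumption 1 hold, let $g_n$ be linear or a norm, and let $\bar\theta<\underline Q(\bar x)$. If $(\pi,\pi_0)$ is optimal in (4) with value $v$, then $v>0$, $\pi_0>0$ and $h(\bar x)=\bar\theta+v/\pi_0$.*

*Proof.* For small $t>0$, every term in the minimum defining $\varphi(s,t)$ is positive. This follows from (9) if $z_e\ne\bar x$, and from $c_e\ge\underline Q(\bar x)>\bar\theta$ if $z_e=\bar x$. A small positive multiple of $(s,t)$ is feasible in (4), so $v>0$. By (6), $v\le\pi_0(\underline Q(\bar x)-\bar\theta)$, so $\pi_0>0$. The formula for $h(\bar x)$ follows from (5). □

### 3.3 The Progress of a Deep Cut

Now let $g_n=\|\cdot\|$ be a norm, and define

$$\kappa_n:=\max\{\pi_0:\|(\pi,\pi_0)\|\le1\},\qquad\sigma_n:=\max_{x\in X_{a(n)}}\|(s(x),0)\|,\qquad\varepsilon_n:=\frac1{\kappa_n\sigma_n}.\tag{10}$$

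These positive constants depend only on $E_n$ and the norm. The next lemma is the central step.

**Lemma 3.2.** *Let Assumption 1 hold and let $\bar\theta<\underline Q(\bar x)$. Then every deep cut satisfies*

$$h(\bar x)\ge\min\{\underline Q(\bar x),\ \bar\theta+\varepsilon_n\}.$$

*Proof.* Let $(\pi,\pi_0)$ be optimal in (4) with value $v$. By Lemma 3.1, $v>0$ and $\pi_0>0$. If the minimum in (8) is attained at some $e$ with $z_e=\bar x$, then $v=\pi_0(c_e-\bar\theta)$, and so $h(\bar x)=c_e\ge\underline Q(\bar x)$.

Otherwise, all terms with $z_e=\bar x$ exceed $v$. Replacing $\pi$ by $\pi+ts$ with $t>0$ leaves these terms unchanged, and by (9) it raises all other terms by at least $t$. For small $t>0$ we therefore have

$$v+t\ \le\ \varphi(\pi+ts,\pi_0)\ \le\ v\,\|(\pi+ts,\pi_0)\|\ \le\ v\,(1+t\sigma_n).\tag{11}$$

The middle inequality holds because $\varphi$ is positively homogeneous and $v$ is the optimal value of (4). The last one is the triangle inequality. Thus $v\ge1/\sigma_n$. Since $\pi_0\le\kappa_n$, we get $h(\bar x)-\bar\theta=v/\pi_0\ge\varepsilon_n$. □

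**Example 3.3.** If $Z_{a(n)}=X_{a(n)}=\{0,1\}^d$ and $g_n$ is the $\ell^p$-norm, then $\delta_n=\kappa_n=1$ and $\varepsilon_n=d^{-1/p}$.

The gain can equal $\varepsilon_n$. Take $d=1$, $p=\infty$, a leaf with $Q_n(0)=M>1$ and $Q_n(1)=0$, and the trial point $(0,0)$. Then $\varphi(\pi,\pi_0)=\min\{M\pi_0,\pi\}$, and $(1,1)$ is optimal. The resulting cut $h(z)=1-z$ is not tight at $0$ and gains exactly $\varepsilon_n=1$.

## 4 Convergence of NBD and SDDiP

Assumption 1 is in force throughout this section. We ignore the stopping test, so that the sequence of iterations is infinite.

Call iteration $i$ *exact* if $\theta_n^i=Q_n(x^i_{a(n)})$ for all $n\in\overline{\mathcal N}$. Call a node $n\in\overline{\mathcal N}$ *critical* in iteration $i$ if

$$\theta_n^i<Q_n(x^i_{a(n)})=\underline Q_n^i(x^i_{a(n)}).$$

By (7), a critical node also satisfies $\underline Q_n^{i+1}(x^i_{a(n)})=Q_n(x^i_{a(n)})$. The lemmas of Sect. 3 therefore apply to it with $\underline Q(\bar x)=Q_n(\bar x)$.

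**Lemma 4.1.** *If iteration $i$ is exact, then $\underline v^i=\overline v^i=v^*$. Otherwise, some node is critical in iteration $i$.*

*Proof.* Suppose that $\theta_m^i=Q_m(x_n^i)$ for all children $m$ of a node $n$. By (7), (2) and (1),

$$Q_n(x^i_{a(n)})\ge\underline Q_n^i(x^i_{a(n)})=f_n(x_n^i,y_n^i)+\sum_{m\in\mathcal C(n)}p_{nm}Q_m(x_n^i)\ge Q_n(x^i_{a(n)}),\tag{12}$$

so equality holds throughout.

If the iteration is exact, (12) holds at every node. At the root it gives $\underline v^i=v^*$. Multiplying by $p_n$ and summing over the tree gives $\overline v^i=v^*$.

If the iteration is not exact, choose a node $n$ with $\theta_n^i<Q_n(x^i_{a(n)})$ in the latest possible stage. Then (12) holds at $n$, so $n$ is critical. □

It remains to bound how often a node can be critical.

### 4.1 Results for LN Cuts

Here we count facets, as in [7, Theorem 4.2].

**Lemma 4.2.** *Under rule (LN), each $n\in\overline{\mathcal N}$ is critical in at most $N_n$ iterations, for a finite number $N_n$ that depends only on the problem and the initial approximations.*

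*Proof.* We show by induction from the leaves that $\psi_n^i$ belongs to a finite family $\mathcal H_n$ that depends neither on $i$ nor on the run. Suppose this holds for the children of $n$. Then the vector $(c_e)_{e\in E_n}$ has finitely many possible values, and so does the polyhedron

$$P:=\operatorname{epi}(\overline{\operatorname{co}}(\underline Q_n^{i+1}))=\operatorname{conv}\{(z_e,c_e):e\in E_n\}+\mathbb R_+(0,1).\tag{13}$$

By (A2) and (A3), $P$ is full-dimensional, so each of its finitely many facets determines its cut up to scaling. Hence finitely many functions $h$ are possible. As $\psi_n^i$ is the maximum of $\psi_n^1$ and some of these functions, the induction is complete.

Whenever $n$ is critical, Lemma 3.1 gives $\psi_n^{i+1}\ne\psi_n^i$. By (7), the sequence never returns to a member of $\mathcal H_n$ that it has left. Take $N_n:=|\mathcal H_n|$. □

### 4.2 Results for Deep Cuts

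**Lemma 4.3.** *Under rule (D), each $n\in\overline{\mathcal N}$ is critical in at most*

$$N_n:=\sum_{x\in X_{a(n)}}\left\lceil\frac{Q_n(x)-\psi_n^1(x)}{\varepsilon_n}\right\rceil$$

*iterations.*

*Proof.* For each $x\in X_{a(n)}$, the gap $Q_n(x)-\psi_n^i(x)$ is nonnegative and nonincreasing in $i$ by (7). If $n$ is critical and $x^i_{a(n)}=x$, this gap is positive. By Lemma 3.2, it then falls to zero or falls by at least $\varepsilon_n$. □

### 4.3 Convergence Result

**Theorem 4.4.** *Let Assumption 1 hold, and let NBD use rule (LN) or rule (D). Put $N:=\sum_{n\in\overline{\mathcal N}}N_n$, with $N_n$ from Lemma 4.2 or Lemma 4.3, respectively. Then at most $N$ iterations are not exact. In particular:*

*(i) For all sufficiently large $i$ and all $n\in\overline{\mathcal N}$,*

$$\psi_n^i(x^i_{a(n)})=\psi_n^{i+1}(x^i_{a(n)})=Q_n(x^i_{a(n)}).$$

*(ii) With its stopping test, NBD terminates after at most $N+1$ iterations with an optimal policy.*

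*Proof.* By Lemma 4.1, every iteration that is not exact has a critical node, and node $n$ is critical at most $N_n$ times. This proves the bound, and (i) follows with (7). One of the first $N+1$ iterations is exact, so Lemma 4.1 gives (ii). □

Part (i) is the conclusion of Theorems 4.2 and 4.8 in [7], and part (ii) is that of Corollary 4.9. With a positive stopping tolerance, NBD stops no later and returns a policy that is optimal within that tolerance.

The same count applies to SDDiP, which we take in the following form.

- The uncertainty is stagewise independent. Nodes with the same stage and realization have the same data and share their approximation $\psi_n^i$.
- Each iteration samples at least one scenario from the distribution of the tree, independently of the past. The backward pass proceeds stage by stage and generates a cut for each child of each sampled node.
- Ties in (2) are broken by a rule fixed before the sample is drawn. Thus $(x_n^i,y_n^i)$ defines a policy on the whole tree, although only its sampled part is computed.

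**Corollary 4.5.** *Let Assumption 1 hold, and let SDDiP as just described use rule (LN) or rule (D). The expected number of iterations that are not exact is at most $N/p_{\min}$, where $p_{\min}:=\min_np_n$. Hence, almost surely, the policy is optimal and $\underline v^i=v^*$ for all sufficiently large $i$.*

*Proof.* Sharing cuts preserves (7), and hence Lemma 4.1. Nodes that share an approximation also have the same polyhedra (13). The proofs of Lemmas 4.2 and 4.3 therefore show that there are at most $N_n$ iterations in which $n$ is critical and $a(n)$ is sampled.

The critical nodes are determined before sampling. Given the past, an iteration that is not exact thus samples the parent of a critical node with probability at least $p_{\min}$. Taking expectations and summing over $i$ gives

$$p_{\min}\sum_{i\ge1}\mathbb P(\text{iteration } i\text{ is not exact})\le N.$$

So almost surely only finitely many iterations are not exact, and Lemma 4.1 applies to all others. □

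**Remark 4.6.** Under rule (D), the count uses only (7) and the cuts at critical nodes. The bounds therefore remain true if arbitrary further valid cuts are added, for example strengthened Benders cuts. Runs that switch between (D) and (LN) are treated in Appendix A.2.

## 5 Conclusion

Under Assumption 1, a deep cut that is not tight at the binary trial state can be tilted about that state, and optimality in the normalized dual then forces a fixed gain. This turns the convergence theorem of [7] into a counting argument.

The resulting bound for deep cuts is a sum over all binary states, and the bound for SDDiP carries the factor $1/p_{\min}$. These bounds establish finiteness but do not explain the good lower bounds reported in the experiments of [7].

## A Variants of the Hypotheses

### A.1 General Copy Sets

Conditions (A1)–(A3) alone do not imply convergence. Consider a root that chooses $x\in\{0,1\}$ at cost $-x/2$. Its only child has copy set $\{0,1,2\}$, cost $y_1$ and constraints

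$$z=y_1+2y_2,\qquad y_1+y_2\le1,\qquad y\in\{0,1\}^2.$$

Then $Q(0)=Q(2)=0$ and $Q(1)=1$. Every cut (5) satisfies $h(1)=\frac12(h(0)+h(2))\le0$. Starting from $\psi^1=0$, NBD therefore always chooses $x=1$, with $\underline v^i=-\frac12$ and $\overline v^i=\frac12$.

Now replace (A4) by the property used in [7]:

*(A4′) For all $n\in\overline{\mathcal N}$ and all $i$, $\overline{\operatorname{co}}(\underline Q_n^{i+1})=\underline Q_n^{i+1}$ on $X_{a(n)}$.*

**Proposition A.1.** *Theorem 4.4 and Corollary 4.5 hold under (A1)–(A3) and (A4′), with a different constant $\sigma_n$ in (10).*

*Proof.* Condition (A4) entered only through (9), in Lemmas 3.1 and 3.2.

In Lemma 3.1, it provided a multiplier with $\pi_0\ge0$ and $\varphi>0$. Under (A4′), the trial point lies outside the polyhedron $P$ in (13), and a strictly separating hyperplane provides such a multiplier.

For Lemma 3.2, consider the finitely many pairs of a state $x\in X_{a(n)}$ and a nonempty set $I\subseteq E_n$ with $x\notin\operatorname{conv}\{z_e:e\in I\}$. For each pair, separation gives a vector $s(x,I)$ with $s(x,I)^\top(z_e-x)\ge1$ for all $e\in I$. Fix these vectors, and let $\sigma_n$ be the largest value of $\|(s(x,I),0)\|$.

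Given an optimal multiplier, let $I$ be the set of minimizers in (8), so that $h(z_e)=c_e$ for $e\in I$. If $\bar x\in\operatorname{conv}\{z_e:e\in I\}$, then $(\bar x,h(\bar x))\in P$, and (A4′) gives $h(\bar x)\ge\underline Q(\bar x)$. Otherwise, take $s=s(\bar x,I)$. Adding $ts$ to $\pi$ raises the terms in $I$ by at least $t$, and the other terms stay above $v+t$ for small $t>0$. So (11) holds, and the proof ends as before. □

### A.2 Switching Between the Two Rules

**Proposition A.2.** *Let (A1)–(A3) hold together with (A4) or (A4′). Suppose that each cut in NBD follows (LN) or (D), with one fixed norm per node. Suppose also, as in [7, Assumption 4], that the same trial point and the same sets $\Psi_m^{i+1}$, $m\in\mathcal C(n)$, always yield the same deep cut at node $n$. Then all sufficiently late iterations are exact.*

*Proof.* We show by induction from the leaves that each node receives finitely many different cuts, up to scaling. If this holds for the children of $n$, then their sets $\Psi_m^{i+1}$ and the function $\underline Q=\underline Q_n^{i+1}$ are eventually constant. From then on, only finitely many facet-defining cuts exist.

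Fix a state $x$. By Lemma 3.2, only finitely many deep cuts are generated at $x$ while $\psi_n^i(x)<\underline Q(x)$. Once $\psi_n^i(x)\ge\underline Q(x)$, this value no longer changes, by (6). All further deep cuts at $x$ then have the same input and coincide. This completes the induction.

Hence all approximations are eventually constant. By Lemma 3.1 no node is then critical, and by Lemma 4.1 the iterations are exact. □
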